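\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
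\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Anchored Semidefinite Relaxation Needs Superlinearly Many Ambiguity Function Samples to Recover Almost Every Radar Pulse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost every pulse that occupies $S=N/2$ of its $N$ frequency bins is determined, up to trivial ambiguities, by $O(S)$ samples of its ambiguity function (AF). Pinilla recently proposed to recover the pulse with a semidefinite program that bounds the lifted samples by the measured ones and maximizes the alignment with a rank-one anchor. This letter asks how many noiseless samples, the origin included, this program needs to recover almost every pulse from every sufficiently accurate anchor. We prove that \textit{no linear number is enough, wherever the samples are placed}. For any fixed oversampling ratio and large $S$, the program fails on an open set of pulses for anchors arbitrarily close to the pulse. When the samples are obtained by removing whole delays and Doppler bins, the minimal number is of order $S^2$. For large $N$, removing one block of $o(N)$ consecutive delays and its mirror image can already destroy the guarantee. Randomly scattered samples do better: $O((S\log S)^{3/2})$ of them suffice with high probability. The open sets may have small measure, so the lower bounds do not exclude the recovery of most pulses.
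\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{oodward} observed that the volume under the ambiguity function (AF) of a radar pulse depends only on the energy of the pulse~\cite{woodward}. A sidelobe that is lowered in one delay-Doppler cell must therefore rise in another, and Siebert~\cite{siebert} and Price and Hofstetter~\cite{price} found restrictions on where it can go. For $\bx\in\C^N$, with cyclic indices, the AF is
\begin{equation}
  \bA[\tau,f]=\Big|\sum_{n=0}^{N-1}\bx[n]\,\overline{\bx[n-\tau]}\,e^{-2\pi i nf/N}\Big|^2 .
  \label{eq:af}
\end{equation}

Inverting~\eqref{eq:af} is a phase retrieval (PR) problem. Almost every pulse with $S\le N/2$ contiguous frequencies is determined by its AF up to trivial ambiguities~\cite{bgj}, and about $3S$ samples are enough~\cite[Prop.~1]{pmsa}. Building on WaveMax~\cite{wavemax}, Pinilla~\cite{pinilla} relaxed the problem to a semidefinite program steered by an anchor, and gave dual certificates that imply exactness. A related program exists for optical gating~\cite{frog}. The algorithm \textit{wavex} of~\cite{pinilla} succeeds numerically with most samples removed, but the sampling sets for which certificates exist were not identified.

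The program belongs to the PhaseMax family~\cite{bahmani,goldstein,lee}. For Gaussian measurements and a good anchor, PhaseMax needs only a constant factor more samples than uniqueness does, and one might expect the same here. The closest lower bounds that we know concern other models. One is the quadratic barrier for a convex relaxation of sparse PR~\cite{li}. Another is the logarithmic oversampling needed for certain random diffraction masks~\cite{gross}, where uniqueness itself is the obstacle.

This letter shows that the expectation is false for the AF. Take $S=N/2$, and call a sampling set containing the origin \emph{sufficient} if the program recovers almost every pulse from all anchors in some neighborhood of that pulse. The contributions are: (i) a proof that the size of the smallest sufficient set, divided by $S$, tends to infinity; (ii) a lower bound of order $S^2$, attained up to a constant, for sets obtained by removing delays and Doppler bins; (iii) exact criteria for decimating the delays by a divisor of $N$ and for removing Doppler bins; and (iv) random sufficient sets of size $O((S\log S)^{3/2})$. The lower bounds come from pulses whose measured sidelobes can all be lowered at once, the displaced volume going to unmeasured cells.

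\emph{Notation:} Vectors are boldface, have entries such as $c_k$, and are extended by zero to $\Z$. We write $\be_k$ for a coordinate vector, $\one_M$ for an indicator vector, $\|\cdot\|$ for the Euclidean norm, and $\bD=\operatorname{diag}(0,\dots,S-1)$. Angles are reduced to $[-\pi,\pi]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants. So does $O(\cdot)$, except when a parameter tends to zero with all else fixed.

\section{Problem Formulation}

As in~\cite{pinilla}, let $N=2S$, and assume $S\ge4$. We identify a pulse with the vector $\bc\in\C^S$ of its unitary DFT coefficients in the band, indexed by $0,\dots,S-1$. For finitely supported sequences put
\[
  z(\bu,\bv)(\theta,f)=\sum_k u_{k+f}\,\overline{v_k}\,e^{ik\theta},\qquad z(\bu)=z(\bu,\bu).
\]
A \emph{cell} is a pair $g=(\tau,f)$ with $\tau\in\Z_N$ and $|f|<S$, and its angle is $\theta=2\pi\tau/N$. Substitution in~\eqref{eq:af} gives $\bA[g]=|z_g|^2$ with $z_g=z(\bc)(\theta,f)$. The remaining bin $f=S$ vanishes. The lifted sample is $\B_g(\bW)=\sum_kW_{k+f,k}e^{ik\theta}$, so that $\B_g(\bc\bc^H)=z_g$ and $\B_0(\bW)=\tr\bW$.

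Since $|\B_{-g}(\bW)|=|\B_g(\bW)|$ for Hermitian $\bW$, we take the set $\Omega$ of $m$ measured cells to be symmetric, and we check conditions only for $f\ge0$. We always assume that $\Omega$ contains the origin and at least one other cell. The set $\T(\bc)$ of trivial ambiguities in the band consists of the vectors $e^{i\psi}e^{i\varphi\bD}\bc$, with $\psi,\varphi\in\R$, and their reversals.

Expanding the square gives
\begin{equation}
  \bA[\tau,f]=\sum_d\Gamma(d,f)e^{id\theta},\qquad
  \Gamma(d,f)=\sum_kc_{k+d+f}\,\overline{c_{k+d}}\,\overline{c_{k+f}}\,c_k .
  \label{eq:gamma}
\end{equation}
The array $\Gamma$ is symmetric, vanishes for $|d|+|f|\ge S$, and satisfies $\sum_f\Gamma(0,f)=\|\bc\|^4$.

\subsection{Convex Program and Criteria for Recovery}

Given an anchor $\ba\in\C^S$, the program of~\cite{pinilla} is
\begin{equation}
  \underset{\bW\succeq0}{\text{maximize}}\ \ \ba^H\bW\ba
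  \quad\text{subject to}\quad |\B_g(\bW)|\le|z_g|,\ \ g\in\Omega .
  \tag{P}\label{eq:P}
\end{equation}
It \emph{recovers} $\bc$ if every maximizer equals $\bq\bq^H$ for some $\bq\in\T(\bc)$. The set $\Omega$ is \emph{sufficient} if, for Lebesgue almost every $\bc$, there is $\delta>0$ such that \eqref{eq:P} recovers $\bc$ whenever $\|\ba-\bc\|<\delta$. No lower bound on $\delta$ is required.

Let $E=\|\bc\|^2$, and let a dot denote the derivative along $\bc+t\bh$ at $t=0$. Thus $\dot z=z(\bh,\bc)+z(\bc,\bh)$ and $\dot E=\dot z_0$. We call $(\bc,\bh)$ a \emph{descent pair} for $\Omega$ if
\begin{equation}
  z_g\ne0\quad\text{and}\quad\re(\dot z_g/z_g)<\dot E/E\qquad\text{for all }g\in\Omega\setminus\{0\}.
  \label{eq:descent}
\end{equation}
This says that every normalized sidelobe $|z_g|/E$ on $\Omega$ has a negative derivative. Below, $V$ is the orthogonal complement of $\{\bc,i\bc,i\bD\bc\}$ for the real inner product $\re(\bu^H\bv)$, and $P_V$ is the projection onto $V$.

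\begin{proposition}\label{prop:fail}
If $\Omega$ has a descent pair, then $\Omega$ is not sufficient. More precisely, every $\bc$ in a nonempty open set has the following properties.
\begin{enumerate}
\item[(a)] There are anchors $\ba\notin\T(\bc)$ arbitrarily close to $\bc$ for which the unique solution of~\eqref{eq:P} is $\ba\ba^H$.
\item[(b)] For every $\bxi$ in an open half-space and all sufficiently small $\delta>0$, no lift of a member of $\T(\bc)$ solves~\eqref{eq:P} with the anchor $\bc+\delta\bxi$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Condition~\eqref{eq:descent} is open in $\bc$, so it holds on a nonempty open set where also $c_0c_1\ne0$ and $|c_0|\ne|c_{S-1}|$. For small $t>0$, rescale $\bc+t\bh$ to a vector $\ba$ of norm $\|\bc\|$. Its measured sidelobes are strictly below those of $\bc$, so $\ba\ba^H$ is feasible and $\ba\notin\T(\bc)$. Every feasible $\bW$ satisfies $\ba^H\bW\ba\le\|\ba\|^2\tr\bW\le\|\ba\|^4$, with equality only for $\bW=\ba\ba^H$. This proves (a).

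For (b), let $\ba=\bc+\delta\bxi$ and $\mathcal O(\bq)=\{\lambda e^{i\varphi\bD}\bq:\lambda\in\C,\ \varphi\in\R\}$. The best objective among the members of $\mathcal O(\bq)$ of norm $\|\bc\|$ is $E\,(\|\ba\|^2-\dist(\ba,\mathcal O(\bq))^2)$. Since $c_0c_1\neq0$, near $\bc$ the set $\mathcal O(\bc)$ is a manifold whose normal space at $\bc$ is $V$. As $\delta\to0$,
\[
  \dist(\ba,\mathcal O(\bc))=\delta\|P_V\bxi\|+O(\delta^2),\qquad
  \dist(\ba,\mathcal O(\bc+\delta t\bh))\le\delta\|P_V(\bxi-t\bh)\|+O(\delta^2).
\]
Directions in $V^\perp$ leave $|z_g|/E$ stationary, so $P_V\bh\ne\boldsymbol0$. If $\re(\bxi^HP_V\bh)>0$, a small fixed $t>0$ makes the second distance smaller than the first, and the corresponding lifts are feasible. The orbit of the reversal of $\bc$ stays at positive distance from $\bc$, because $|c_0|\ne|c_{S-1}|$.
\end{IEEEproof}

The criterion for success uses the certificate of~\cite[Prop.~1]{pinilla}, with multipliers that are allowed to vanish.

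\begin{proposition}\label{prop:succeed}
Suppose that, for all $\bc$ and $\bh$, the conditions $\dot E=0$ and $\dot\bA\le0$ on $\Omega$ imply $\dot\bA[\tau,1]=0$ for every $\tau$. Then $\Omega$ is sufficient.
\end{proposition}

\begin{IEEEproof}
Let $P(w)=\sum_kc_{k+1}\overline{c_k}w^k$ and $P^*(w)=w^{S-2}\overline{P(1/\overline w)}$. For almost every $\bc$, all $c_k$, all $z_g$, the sum $\sum_k(-1)^k|c_k|^2$ and the resultant of $P$ and $P^*$ are nonzero. Indeed, they are polynomials in $(\bc,\overline{\bc})$ that do not vanish at $c_k=2^{-k}$. Fix such a pulse, scaled to $\|\bc\|=1$.

Let $\bh\in V$ satisfy $\dot\bA\le0$ on $\Omega$. By hypothesis, the trigonometric polynomial $\re(\overline P\dot P)$, of degree at most $S-2$, has $2S$ zeros on the circle. Hence $P^*\dot P+P\dot P^*=0$, and coprimality gives $\dot P=i\varphi P$ with $\varphi$ real. Comparing coefficients, $h_k/c_k=i(\psi+k\varphi)+(-1)^k\beta$ with $\psi,\beta$ real. Now $\dot E=0$ forces $\beta=0$, and then $\bh\in V$ forces $\bh=\boldsymbol0$.

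Define Hermitian matrices $\bM_g$, of spectral norm at most one, by $\tr(\bM_g\bW)=\re(\overline{z_g}\B_g(\bW))/|z_g|$. The gradient of $|z_g|$ is $2\bM_g\bc$. By homogeneity and invariance, $\bM_g\bc=|z_g|\bc+\bv_g$ with $\bv_g\in V$. The previous paragraph and Farkas' lemma show that the $\bv_g$, $g\in\Omega\setminus\{0\}$, generate $V$ as a cone.

The feasible set is invariant under conjugation by $e^{i\varphi\bD}$. We may therefore normalize the anchor and apply the map $e^{i\psi}e^{i\varphi\bD}$ that brings it closest to $\bc$. Then $\ba=\rho\bc+\bv$, where $\rho$ is near one and $\bv\in V$ is small. Choose $\lambda_g\ge0$ with $\sum\lambda_g\bv_g=\rho\bv$ and $\sum\lambda_g\le C(\bc)\|\bv\|$, and put
\[
  \lambda_0=\rho^2-\sum\lambda_g|z_g|,\qquad
  \bY=\lambda_0\boldsymbol I+\sum\lambda_g\bM_g-\ba\ba^H .
\]
Then $\bY\bc=\boldsymbol0$. On the complex orthogonal complement of $\bc$, the eigenvalues of $\bY$ are at least $\lambda_0-\sum\lambda_g-\|\bv\|^2>0$. Every feasible $\bW$ satisfies $\ba^H\bW\ba\le\rho^2-\tr(\bY\bW)$, so $\bc\bc^H$ is the only maximizer.
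\end{IEEEproof}

\section{Arbitrary Sampling Sets}

The construction has two ingredients. The first is a fixed configuration in which a weak sequence $\by$, moving in the direction $\by'$, gains energy while its correlation with a strong sequence $\bs$ decreases at every lag. The second is a way to place this configuration in the band so that $\Omega$ sees their interaction only near angle zero.

\begin{lemma}\label{lem:gadget}
There are an integer $t\ge9$, a positive sequence $\bs$ on $\{0,1,2,3\}$, and real sequences $\by,\by'$ on $\{3,\dots,t\}$ with the following properties, where $w=z(\by',\by)+z(\by,\by')$.
\begin{enumerate}
\item[(a)] For each lag $j$, either $z(\by,\bs)(\cdot,j)$ and $z(\by',\bs)(\cdot,j)$ vanish identically, or $z(\by,\bs)(0,j)>0>z(\by',\bs)(0,j)$. In the second case $0\le j\le t$, and we call $j$ active.
\item[(b)] $w(0,0)>0$, and $|w(\varphi,j)|/w(0,0)<|z(\bs)(\varphi,j)|/\|\bs\|^2$ for $0\le j\le3$ and $(\varphi,j)\ne(0,0)$.
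\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\bs=(1,r,r^2,r^3)$. On $\{-2,\dots,2\}$ define
\[
  \by_\circ=(\iota,\iota,1,\iota,\iota),\qquad \by'_\circ=(-0.4,-0.7,1,-0.7,-0.4),
\]
and let $w_\circ$ be the corresponding $w$. At $r=1$, the values $z(\by'_\circ,\bs)(0,j)$ for $j=-5,\dots,2$ are $-0.4,-1.1,-0.1,-0.8$, followed by the same numbers in reverse order. At $\iota=0$ we have $w_\circ(0,0)=2$, and $\max_\varphi|w_\circ(\varphi,j)|/2$ equals $0.7,0.4,0$ for $j=1,2,3$. These numbers are below the values $3/4,1/2,1/4$ of $z(\bs)(0,j)/\|\bs\|^2$ at $r=1$. Fix $r<1$ and $\iota>0$ so that all these strict inequalities persist. For $0\le j\le3$, the geometric sum $z(\bs)(\varphi,j)$ then has no real zero.

For any $\sigma\in(0,1/2]$ there is a finite set $M$ of integers $\ge5$, with gaps at least $8$, such that
\[
  \chi(\varphi)=|M|^{-1}\sum_{k\in M}e^{ik\varphi}\quad\text{satisfies}\quad|\chi(\varphi)|\le\sigma\ \text{ for }|\varphi|\ge\sigma .
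\]
To see this, draw $n$ independent uniform points from $\{5,\dots,n^3+4\}$. A gap below $8$ occurs with probability $O(1/n)$. The mean of $\chi(\varphi)$ has modulus at most $\pi/(n^3|\varphi|)$. Hoeffding's inequality on a grid of $n^5$ angles shows that $\chi$ is uniformly within $O(\sqrt{\log n/n})$ of its mean, with probability tending to one. A large $n$ therefore works. Iterating the inequality $1-|\chi(2\varphi)|^2\le4(1-|\chi(\varphi)|^2)$ until the angle lies in $[\sigma,2\sigma]$ also gives
\begin{equation}
  |\chi(\varphi)|^2\le1-3\varphi^2/(16\sigma^2),\qquad|\varphi|\le\sigma .
  \label{eq:chi}
\end{equation}

Let $\by$ and $\by'$ be the sums of the translates of $\by_\circ$ and $\by'_\circ$ by the elements of $M$, and let $t=\max(9,\,2+\max M)$. Because of the gaps, (a) holds and $w(\varphi,j)=|M|\chi(\varphi)w_\circ(\varphi,j)$ for $0\le j\le3$. For small $\sigma$, (b) follows for $|\varphi|\ge\sigma$ from $|\chi|\le\sigma$, and for $|\varphi|\le\sigma$, $j\ge1$, from continuity. For $j=0$, both $|w_\circ(\varphi,0)|/w_\circ(0,0)$ and $|z(\bs)(\varphi,0)|/\|\bs\|^2$ are $1+O(\varphi^2)$, independently of $\sigma$, so~\eqref{eq:chi} gives (b).
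\end{IEEEproof}

We use the multidimensional Szemer\'edi theorem of Furstenberg and Katznelson~\cite{fk}: for every $\delta>0$, every finite $F\subset\Z^2$ and all large $S$, each subset of $\{0,\dots,S\}^2$ with at least $\delta S^2$ points contains a translate of $nF$ for some integer $n\ge1$.

\begin{theorem}\label{thm:linear}
For every $\rho>0$ there is $S_0$ such that, for $S\ge S_0$, every $\Omega$ with $m\le\rho S$ has a descent pair and is therefore not sufficient.
\end{theorem}

\begin{IEEEproof}
Call $f\in[S/4,S/2]$ light if bins $f$ and $f+1$ together contain at most $20\rho$ measured cells. For large $S$, at least $S/8$ integers $f$ are light. For each of them, list the angles of these cells as $\theta_1(f),\dots,\theta_d(f)$, with $d=\lceil20\rho\rceil$, padding with zeros. By Lemma~\ref{lem:gadget}(a), there is $\sigma'>0$ such that
\begin{equation}
  \re\frac{z(\by',\bs)(\varphi,j)}{z(\by,\bs)(\varphi,j)}<0\qquad\text{for active $j$ and }|\varphi|\le\sigma'.
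  \label{eq:active}
\end{equation}
Cut the circle into arcs of length at most $\sigma'$. For $0\le k\le S$ and light $f$, color $(k,f)$ by the list of arcs that contain $k\theta_1(f),\dots,k\theta_d(f)$. The number of colors depends only on $\rho$. Apply the Furstenberg--Katznelson theorem to the largest color class, with $F=\{0,2\}\times\{0,2,\dots,2t\}$. We obtain $k_0$, $f_0$ and $Q\ge2$ such that all the points $(k_0,f_0+jQ)$ and $(k_0+Q,f_0+jQ)$, $0\le j\le t$, have one color. Subtracting, we get
\begin{equation}
  |Q\theta \bmod 2\pi|\le\sigma'\quad\text{at every measured cell in the bins } f_0+b+jQ,\quad b\in\{0,1\},\ 0\le j\le t .
  \label{eq:aligned}
\end{equation}
Moreover $9Q\le tQ\le S/4\le f_0$.

Put $\tilde\bs=\sum_js_j\be_{jQ}$ and $\tilde\by=\sum_{b,j}y_j\be_{f_0+b+jQ}$, and define $\tilde\by'$ in the same way. Let $\bv\in\C^S$ vanish at $0,Q,\dots,6Q$, and set
\[
  \bc=\tilde\bs+\eps\tilde\by+\eps^{3/2}\bv,\qquad \bh=\eps\tilde\by'-\eps^{3/2}\bv .
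\]
We verify~\eqref{eq:descent} as $\eps\to0$, in three families of bins.

First let $f=jQ$ with $0\le j\le3$. In these bins $\tilde\bs$ has no cross term with $\tilde\by$, $\tilde\by'$ or $\bv$. The copies $b=0,1$ do not interact either, since $Q\ge2$. Hence
\[
  z_g=z(\bs)(Q\theta,j)+O(\eps^2),\qquad
  \dot z_g=\eps^2\big(e^{if_0\theta}+e^{i(f_0+1)\theta}\big)w(Q\theta,j)+O(\eps^{5/2}).
\]
In particular $\dot E/E=2\eps^2w(0,0)/\|\bs\|^2+O(\eps^{5/2})$, which is positive. Lemma~\ref{lem:gadget}(b) gives~\eqref{eq:descent} unless $j=0$ and $e^{iQ\theta}=1$. In that case \eqref{eq:descent} follows from $\cos f_0\theta+\cos(f_0+1)\theta<2$, which holds for $\theta\ne0$.

Next let $f=f_0+b+jQ$ with $j$ active. Then $z_g=\eps z(\by,\bs)(Q\theta,j)+O(\eps^{3/2})$ and $\dot z_g=\eps z(\by',\bs)(Q\theta,j)+O(\eps^{3/2})$. By~\eqref{eq:active} and~\eqref{eq:aligned}, $\re(\dot z_g/z_g)<0$.

In every other bin, $z_g=\eps^{3/2}\zeta_g+O(\eps^2)$ and $\dot z_g=-\eps^{3/2}\zeta_g+O(\eps^2)$, where $\zeta=z(\bv,\tilde\bs)+z(\tilde\bs,\bv)$. Each $\zeta_g$ is a nonzero real-linear function of $\bv$. Indeed, it contains the free entry $v_{f+3Q}$ if $f\in\{4Q,5Q,6Q\}$, and the free entry $v_f$ otherwise. For a generic fixed $\bv$, all these $\zeta_g$ are nonzero, and $\dot z_g/z_g\to-1$.
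\end{IEEEproof}

\section{Removing Delays or Doppler Bins}

The incomplete AFs tested in~\cite{pinilla} lack entire delays or entire Doppler bins. For such sets the lower bound is quadratic.

\subsection{Runs of Missing Delays}

We add a weak code to a short, strong pulse and hide their cross term in the missing delays. The code needs phases with small exponential sums on an arbitrary support. Independent phases would cost a logarithm, which the following recursion avoids.

\begin{lemma}\label{lem:phases}
For every power of two $J$ and every $G\subset\{0,\dots,J-1\}$, there are numbers $\sigma_j$, unimodular on $G$ and zero elsewhere, such that for all real $\varphi$, all intervals $I$ and all integers $l\ne0$,
\[
  \Big|\sum_{j\in I}\sigma_je^{ij\varphi}\Big|\lesssim|I|^{3/4},\qquad
  \Big|\sum_j\sigma_{j+l}\overline{\sigma_j}e^{ij\varphi}\Big|\lesssim J^{4/5}.
\]
\end{lemma}

\begin{IEEEproof}
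We prove by induction that the first sum is at most $K|I|^{3/4}$ on dyadic intervals and at most $KJ^{5/8}$ on the whole interval, and that the second is at most $KJ^{4/5}$. This is enough, since any interval splits into dyadic ones with at most two of each length. For $J\le J_0$ the bounds hold with $K=J_0$.

For $J>J_0$, let $n\in[\sqrt J,2\sqrt J)$ be a power of two, and apply the induction hypothesis on each dyadic block of length $n$. Multiply the entries of block $b$ by $e^{i(\alpha_b+j\psi_b)}$, with independent uniform angles $\alpha_b,\psi_b$. The bounds inside each block are preserved. On a longer dyadic interval $I$, the first sum consists of $|I|/n$ independent centered terms of modulus at most $Kn^{5/8}$. The second sum is centered, and resampling one block changes it by at most $4n$.

Apply the inequalities of Hoeffding and McDiarmid~\cite{mcdiarmid}, with a union bound over $I$, $l$ and a grid of $J^3$ angles. Both sums are $J^2$-Lipschitz in $\varphi$, so one choice bounds them for all $\varphi$ by $O(Kn^{1/8}\sqrt{|I|\log J})$ and $O(\sqrt{Jn\log J})$, respectively. Since $|I|>n\asymp\sqrt J$, the three bounds follow once $J_0$ exceeds an absolute constant that does not depend on $K$.
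\end{IEEEproof}

\begin{theorem}\label{thm:runs}
There is an absolute constant $C_0$ with the following property. Let $0<\gamma\le1/2$ and $\kappa=\gamma^{C_0}$. Suppose that at least $\gamma N$ delays, forming disjoint runs of at least $1/\kappa$ consecutive delays, carry no measured cell with $|f|>\kappa S$. Then $\Omega$ has a descent pair and is therefore not sufficient.
\end{theorem}

\begin{IEEEproof}
Starting from $\lceil1/\gamma\rceil$, choose $\Lambda$, $1/\eps$, $p$, $1/\eta$ and $R$ in this order, each a sufficiently large absolute power of its predecessor. Then choose $C_0$ so that $1/\kappa$ exceeds a sufficiently large power of $R$. Since $N\ge1/\kappa$, so does $S$. Let $\Theta=-\Theta$ be the set of angles of the measured cells with $|f|>\kappa S$.

\emph{Step 1: the code.} Let $J\in(S/4,S/2]$ be a power of two. Let $G\subset\Z_J$ consist of the $j$ for which the delay $jN/J$ lies in the middle half of one of the runs. As $4\le N/J<8$ and each run has length at least $32R$, the set $G$ is a disjoint union of cyclic intervals of length at least $R$, and $|G|\ge\gamma J/8$. Also, $2\pi j/J$ is at distance at least $2\pi R/J$ from $\Theta$ for $j\in G$. With the phases of Lemma~\ref{lem:phases}, define
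\[
  y_k=\sum_j\sigma_je^{2\pi ijk/J}\quad(J/2\le k<J),\qquad\bu=\by/\|\by\|,\qquad U=z(\bu),
\]
where the other entries of $\by$ are zero. We claim that $U=0$ for $f\ge S/4$, and that
\begin{align}
  |U(\theta,f)|&\lesssim\min\Big(1,\frac S{Rf}\Big)\min\Big(1,\frac1{S|\theta|}\Big)+S^{-1/6},\label{eq:U1}\\
  1-|U|&\gtrsim\gamma^2\quad\text{at every cell other than the origin},\label{eq:U2}\\
  \Big|\sum_{k\in I}u_ke^{ik\theta}\Big|&\lesssim\mu_\theta\,(|I|/S)^{1/8}\quad\text{for every interval }I.\label{eq:U3}
\end{align}
Here $\mu_\theta=\gamma^{-1/2}R^{-1/8}$ for $\theta\in\Theta$, and $\mu_\theta=\gamma^{-1/2}$ otherwise.

The support of $\by$ gives $U=0$ for $f\ge J/2$. For $0\le f<J/2$, let $\Delta_f(\theta)=\sum_{J/2\le k<J-f}e^{ik\theta}$. Then
\[
  z(\by)(\theta,f)=\sum_{j,j'}\sigma_j\overline{\sigma_{j'}}\,e^{2\pi ijf/J}\Delta_f\big(\theta+2\pi(j-j')/J\big).
\]
Since $\sum_{|l|<J}|\Delta_f(\theta+2\pi l/J)|\lesssim J\log J$, the terms with $j\ne j'$ contribute $O(J^{9/5}\log J)$ by Lemma~\ref{lem:phases}. Evaluating at the origin gives $\|\by\|^2=|G|J/2+O(J^{9/5}\log J)\gtrsim\gamma J^2$. Therefore
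\[
  U(\theta,f)=\widehat G(f)\,\frac{2\Delta_f(\theta)}J+O(S^{-1/6}),\qquad
  \widehat G(f)=\frac1{|G|}\sum_{j\in G}e^{2\pi ijf/J}.
\]
Summing over the intervals of $G$ gives $|\widehat G(f)|\le J/(2Rf)$, which proves~\eqref{eq:U1}. It also proves~\eqref{eq:U2} for $f\ge J/R$. If $1\le f<J/R$, the points $jf/J$, $j\in\Z_J$, are equidistributed on a subgroup of $\R/\Z$ of order above $R$. An arc of length $\gamma/32$ then receives at most $(\gamma/32+1/R)J\le|G|/2$ of them, so $1-|\widehat G(f)|\gtrsim\gamma^2$. If $f=0$, then $|\theta|\ge\pi/S$, and $1-|2\Delta_0(\theta)/J|\gtrsim1$. This proves~\eqref{eq:U2}.

For~\eqref{eq:U3}, we may take $I=[k_0,k_0+n)\subset[J/2,J)$. With $x_j=\theta+2\pi j/J$ reduced modulo $2\pi$,
\[
  \sum_{k\in I}y_ke^{ik\theta}=\sum_j\sigma_je^{ik_0x_j}\sum_{0\le k<n}e^{ikx_j}.
\]
The at most two indices with $|x_j|<2\pi/J$ contribute at most $2n$. Split the others into the cyclic intervals on which $\pm Jx_j/2\pi\in[r,2r)$, for $r=1,2,4,\dots$. If $r\le J/n$, the inner sum has size and variation $O(n)$ on such an interval. For any $r$, it equals $(1-e^{inx_j})/(1-e^{ix_j})$, and $1/(1-e^{ix})$ has size and variation $O(J/r)$ there. Summation by parts and Lemma~\ref{lem:phases} bound the contribution of the interval by $O(r^{3/4}\min(n,J/r))$. The total is $O(J(n/J)^{1/4})$. If $\theta\in\Theta$, only $r>R/2$ occurs, so the total is also $O(JR^{-1/4})$. The first bound, and for $\theta\in\Theta$ the geometric mean of the two, give~\eqref{eq:U3}.

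\emph{Step 2: the strong pulse.} Let $\ell=S/p$ and
\[
  s_k=(k+1)^{-1/10}(1+k/\ell)^{-2}(1-k/S)\quad(0\le k<S),\qquad P=z(\bs),\qquad H=\|\bs\|^2 .
\]
This choice is motivated by the zero-free AF of one-sided exponentials~\cite{gjm}. The power singularity additionally confines $P$ to a sector. We have $s_k\asymp(k+1)^{-1/10}$ for $k\le2\ell$, and $s_k\gtrsim p^{-2}S^{-1/10}$ for $k\le3S/4$. Also $H\asymp\ell^{4/5}$ and $\sum_kks_k^2\lesssim\ell H$. We claim that
\begin{equation}
  \Psi\lesssim\re P\le|P|\le2\Psi,\qquad\text{where}\quad
  \Psi(\theta,f)=\sum_{0\le k\le\pi/|\theta|}s_ks_{k+f}\ \ge s_f .
  \label{eq:sector}
\end{equation}
This is the classical argument for convex coefficients~\cite[Ch.~V]{zygmund}. It is immediate for $\theta=0$. Otherwise, write $\alpha_k=s_ks_{k+f}=b_k\nu_k$, with $b_k=(k+1)^{-1/10}$ and $\nu$ nonnegative, nonincreasing and convex on $k\ge0$. The second differences $\alpha''_k=\alpha_k-2\alpha_{k+1}+\alpha_{k+2}$ satisfy $\alpha''_k\ge\nu_{k+1}b''_k\gtrsim\alpha_{k+1}/(k+1)^2$. Summing by parts twice,
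\[
  \re P=\frac{\alpha_0}2+\frac12\sum_{k\ge0}\alpha''_k\,\frac{\sin^2((k+1)\theta/2)}{\sin^2(\theta/2)}.
\]
The quotient is $\gtrsim(k+1)^2$ when $k+1\le\pi/|\theta|$, which gives the lower bound. By monotonicity, the terms of $P$ with $k>\pi/|\theta|$ sum in modulus to at most $\pi/|\theta|$ times their first coefficient, hence to at most $\Psi$. This proves~\eqref{eq:sector}. Keeping the terms $k\le\min(\ell,1/|\theta|)$ of $\Psi$ also gives
\begin{equation}
  \frac\Psi H\gtrsim\min\Big(1,\frac1{\ell|\theta|}\Big)\ \ (f\le\ell),\qquad
  \frac\Psi H\gtrsim p^{-3}\min\Big(1,\frac1{\ell|\theta|}\Big)\ \ (f\le S/2).
  \label{eq:floor}
\end{equation}

\emph{Step 3: the cross term.} Let $X=z(\bs,\bu)+z(\bu,\bs)$. Since $\bu$ is supported in $(S/8,S/2)$, summation by parts and~\eqref{eq:U3} give $|z(\bs,\bu)|\lesssim\mu_\theta\min(s_f,S^{-1/10})$. The term $z(\bu,\bs)$ vanishes for $f\ge S/2$. For smaller $f$, split its sum into the ranges $2^j\le k+1<2^{j+1}$ to get
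\[
  |z(\bu,\bs)|\lesssim\mu_\theta\sum_{2^j\le S}2^{-j/10}(2^j/S)^{1/8}\lesssim\mu_\theta S^{-1/10}.
\]
Thus $|X|/s_f\lesssim p^2\gamma^{-1/2}R^{-1/8}$ if $\theta\in\Theta$, and $|X|/s_f\lesssim\gamma^{-1/2}(\kappa+1/S)^{1/10}$ if $f\le\kappa S$. Every measured cell is of one of these two kinds. Finally,~\eqref{eq:U3} gives $|u_f|\lesssim\gamma^{-1/2}S^{-1/8}$, and $u_f=0$ for $f\ge S/2$. Therefore
\begin{equation}
  |X|\le\eta s_f\quad\text{and}\quad|u_f|\le\eta s_f\qquad\text{on }\Omega .
  \label{eq:cross}
\end{equation}

\emph{Step 4: descent.} Take $\bc=\bs+\Lambda\bu$ and $\bh=\bu-\be_0$. Then
\[
  z=P+\Lambda X+\Lambda^2U,\qquad\dot z=X+2\Lambda U-d_f,
\]
where $d_0=2$ and $d_f=s_f+\Lambda u_f$ for $f\ge1$. At the origin this gives $E=H+O(\Lambda^2)\le2H$ and $\dot E\ge2\Lambda-3$.

Consider first a measured cell $g\ne0$ in the mainlobe, $f\le\eps\ell$ and $|\theta|\le\eps/\ell$. Since $s_k(s_k-s_{k+f})\le s_k^2-s_{k+f}^2$,
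\[
  |P-H|\le\sum_{k<f}s_k^2+|\theta|\sum_kks_k^2\lesssim\eps^{4/5}H .
\]
Hence $z_g=E(1+O(\eps^{4/5}))$. By~\eqref{eq:U2} and the choice of $\Lambda$, we have $|\dot z_g|\le2\Lambda|U|+3\le2\Lambda-5$. It follows that $E|\dot z_g/z_g|<2\Lambda-3\le\dot E$, which gives~\eqref{eq:descent}.

At every other measured cell,
\begin{equation}
  |U|\le\eps\Psi/H+\eta s_f .
  \label{eq:Uout}
\end{equation}
Indeed, we may assume $f<S/4$, and then the last term of~\eqref{eq:U1} contributes at most $\eta s_f$. By~\eqref{eq:floor}, the first term is $\lesssim(\eps p)^{-1}\Psi/H$ if $f\le\eps\ell$ and $|\theta|>\eps/\ell$. It is $\lesssim p^4(\eps R)^{-1}\Psi/H$ if $f>\eps\ell$.

From~\eqref{eq:cross} and~\eqref{eq:Uout} we get $|z_g-P|\le3\Lambda^2\eps\Psi$. By~\eqref{eq:sector}, $\re z_g\asymp|z_g|\asymp\Psi$, so $\re(1/z_g)\asymp|1/z_g|\asymp1/\Psi$. Moreover $\dot z_g$ equals $-s_f$ or $-2s_f$, up to an error $O(\Lambda\eta s_f+\Lambda\eps\Psi/H)$. The negative term absorbs the first part of the error. Thus $\re(\dot z_g/z_g)\le O(\Lambda\eps/H)<\dot E/E$.
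\end{IEEEproof}

Taking $\gamma=N^{-\beta}$ with $\beta=1/(C_0+1)$ shows that, for large $N$, removing one block of $\lceil N^{1-\beta}\rceil$ nonzero delays and its mirror image from the complete AF leaves an insufficient set. For fixed $\gamma$ and large $S$, the theorem also allows bin $1$ to be complete. In that case, the proof of Proposition~\ref{prop:succeed} shows that the linearized data of almost every pulse are injective modulo phase and translation. The failure then comes from relaxing equalities to inequalities, and a numerical test of restricted injectivity, such as the one in~\cite{pinilla}, does not detect it.

\subsection{Decimated Delays and Missing Doppler Bins}

\begin{theorem}\label{thm:exact}
(a) Let $L$ divide $N$. The set of all cells whose delay is a multiple of $L$ is sufficient if and only if $L\le2$.

(b) Let $M\subset\{1,\dots,S-1\}$. The set of all cells with $|f|\notin M$ is sufficient if and only if $q=\gcd(M\cup\{N\})>1$.
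\end{theorem}

\begin{IEEEproof}
(a) By~\eqref{eq:gamma} and the support of $\Gamma$,
\[
  \frac1S\sum_{\tau\text{ even}}\bA[\tau,f]e^{-id\theta}=\Gamma(d,f)\qquad\text{for }|d|\le|f| .
\]
Since $\Gamma$ is symmetric, the even delays determine the entire AF linearly. The case $d=0$ shows that their samples sum to $SE^2$. So if $\dot E=0$ and $\dot\bA\le0$ on the even delays, then $\dot\bA$ vanishes there, and hence everywhere. Proposition~\ref{prop:succeed} applies for $L\le2$.

If $L\ge3$, then $r=N/L\le S-2$. We may assume $r\ge2$, since the set for $r=1$ is contained in the set for $r=2$. Every measured $\omega=e^{i\theta}$ satisfies $\omega^r=1$. Let $\bv$ be the indicator of the indices outside $\{0,1,r,r+1\}$, and put
\[
  \bc=\be_0+\eps\be_r+\delta(\be_1+3\be_{r+1})+\delta^{3/2}\bv,\qquad
  \bh=-\eps\be_r+\delta\eps\big(\tfrac12\be_1-\tfrac3{20}\be_{r+1}\big)-\delta^{3/2}\bv .
\]
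Fix a small $\eps>0$ and let $\delta\to0$, so that $\dot E/E\to-2\eps^2/(1+\eps^2)$. The limit of $\dot z_g/z_g$ is $-\eps/20$ in bin $r+1$. In bin $1$ it is $-5\eps/2+O(\eps^2)$, with an additional term $-\eps\omega$ if $r=2$. In every other nonzero bin it is $-1+O(\eps)$. In bin $0$, let $\nu=(|c_1|^2+|c_{r+1}|^2)/E$. The numerator of $\nu$ has derivative $\eps\delta^2/10$, and $\dot E<0$, so $\dot\nu\gtrsim\eps\delta^2$. For $\omega\ne1$,
\[
  \re(\dot z_g/z_g)-\dot E/E=-\dot\nu(1-\re\omega)+O(\delta^3)<0 .
\]
Thus $(\bc,\bh)$ is a descent pair.

(b) If $q>1$, then~\eqref{eq:gamma} gives
\[
  \frac1N\sum_{f\notin q\Z}\sum_\tau\bA[\tau,f]+\frac1q\sum_{j=0}^{q-1}\bA[jN/q,0]=\sum_f\Gamma(0,f)=E^2 .
\]
All the cells on the left are measured, and they include bin $1$. Proposition~\ref{prop:succeed} applies.

For the converse we prove slightly more. Let $\Omega$ be any set that misses the bins in $M$, and suppose that
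\begin{equation}
  \text{for each measured $(\tau,0)\ne(0,0)$ there is $d\in M$ with $d\tau\not\equiv0\pmod N$.}
  \label{eq:gcd}
\end{equation}
This holds when $q=1$. Let $\bv$ be the indicator of the indices outside $M\cup\{0\}$, and put $\bc=\be_0+\eps\one_M+\eps^{3/2}\bv$ and $\bh=\eps\one_M-\eps^{3/2}\bv$. As $\eps\to0$, we have $\dot E/E\to0$, and $\dot z_g/z_g\to-1$ in every measured nonzero bin. In bin $0$,
\[
  \re(\dot z_g/z_g)-\dot E/E=-2\eps^2\sum_{d\in M}(1-\cos d\theta)+O(\eps^3)<0 .
\]
So $(\bc,\bh)$ is a descent pair.
\end{IEEEproof}

\begin{corollary}\label{cor:grid}
The smallest sufficient set of the form $\mathcal D\times\mathcal F$, with $\mathcal D$ a set of delays and $\mathcal F$ a set of Doppler bins, has $m\asymp S^2$ cells.
\end{corollary}

\begin{IEEEproof}
The even delays give a sufficient set of $S(2S-1)$ cells. Conversely, let $\mathcal D\times\mathcal F$ be sufficient, and put $R_0=\lceil2^{C_0}\rceil$. If $|\mathcal D|\le S/R_0$, at least $N/2$ delays lie in missing runs of length at least $R_0$, contrary to Theorem~\ref{thm:runs} with $\gamma=1/2$. Hence $|\mathcal D|>S/R_0$. Condition~\eqref{eq:gcd} must also fail, at some $\tau\ne0$. All missing bins are then multiples of $N/\gcd(\tau,N)\ge2$, so $|\mathcal F|\ge S$.
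\end{IEEEproof}

Table~\ref{tab:patterns} applies these results to the patterns of~\cite{pinilla} that keep the origin. The two columns need not agree. The reported rates concern random pulses and the full \textit{wavex} algorithm, which uses a penalized fit and a polish outside the band, whereas sufficiency concerns~\eqref{eq:P} and almost every pulse. The proof of Theorem~\ref{thm:exact}(a) does show that keeping every second delay loses no information about an exactly band-limited pulse.

\begin{table}[h]
\centering
\caption{Sufficiency for~\eqref{eq:P} of the Sampling Patterns Tested in~\cite{pinilla}}
\label{tab:patterns}
\begin{tabular}{@{}lcl@{}}
\toprule
Measured & Reported \textit{wavex} success ($N=128$) & Sufficient for~\eqref{eq:P} \\
\midrule
All delays & 100\% & Yes (Theorem~\ref{thm:exact}) \\
Every 2nd delay & 55\% & Yes (Theorem~\ref{thm:exact}) \\
Every 4th, 8th delay & 25\%, 0\% & No (Theorem~\ref{thm:exact}) \\
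$|f|<N/4$ & 100\% & No (Theorem~\ref{thm:exact}) \\
$|\tau|<N/4$ & 100\% & No for large $N$ (Theorem~\ref{thm:runs}) \\
Every 3rd, 5th, 7th delay & 100\% & Not decided here \\
\bottomrule
\end{tabular}
\end{table}

\section{Scattered Samples}

The quadratic bound does not extend to arbitrary sets. The proof uses the fact that $\dot\bA$ is its own Fourier transform, which is the setting of sign uncertainty principles~\cite{gor}, together with Maurey's empirical method~\cite{pisier}. It also uses the bound of Warren~\cite{warren}, in the form of Pollack and Roy~\cite{pollack}: $n$ real polynomials of degree at most $d$ in $k\le n$ variables take at most $(O(dn/k))^k$ sign patterns.

\begin{theorem}\label{thm:random}
There is an absolute constant $C_1$ with the following property. Keep the origin, and keep every other pair of cells $\{g,-g\}$ independently with probability $p=\min(1,C_1N^{-1/2}\log^{3/2}N)$. With probability tending to one as $S\to\infty$, the resulting set is sufficient and $m\lesssim(S\log S)^{3/2}$.
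\end{theorem}

\begin{IEEEproof}
The size bound follows from Chebyshev's inequality. By Proposition~\ref{prop:succeed}, it remains to show that $\Omega$ meets $\{F>0\}$ for every nonzero $F=\dot\bA$ with $\dot E=0$. The symmetry of $\Gamma$ gives Siebert's self-transform identity~\cite{siebert}. Differentiating it, and using that $F$ is even, we get
\begin{equation}
  F(\tau,f)=\frac1N\sum_{\tau',f'}F(\tau',f')\cos\frac{2\pi(\tau f'-\tau'f)}N .
  \label{eq:self}
\end{equation}
Since $F(0,0)=0$, the values of $F$ sum to zero. Scale $\bh$ so that $\sum|F|=N$. Then $|F|\le1$, and the positive values sum to $N/2$. Let $n_1=N^{3/2}/\sqrt{\log N}$. A fixed set of $n$ cells is missed with probability at most $e^{-pn/2}$.

The values of $F$ are quartic polynomials in the $4S$ real coordinates of $(\bc,\bh)$, so there are at most $e^{O(N\log N)}$ possible sets $\{F>0\}$. As $pn_1=C_1N\log N$, with high probability $\Omega$ meets all those of size at least $n_1$.

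If $|\{F>0\}|<n_1$, the values above $t_0=N/(4n_1)$ sum to at least $N/4$. Hence, for some $t=2^jt_0<1$ with $j\ge0$, the values in $(t,2t]$ sum to at least $2^{-j}N/8$, and so
\[
  |\{F>t\}|\ge Nt_0/(16t^2).
\]
By~\eqref{eq:self}, $F$ is a convex combination of signed cosines. Sampling from this combination and applying Hoeffding's inequality gives an average $\tilde F$ of $O(t^{-2}\log N)$ signed cosines with $|F-\tilde F|<t/2$ at every cell. The set $\{\tilde F>t/2\}$ contains $\{F>t\}$ and is contained in $\{F>0\}$. For each $t$ there are at most $\exp(O(t^{-2}\log^2N))$ such sets. Each is missed with probability at most
\[
  \exp\big(-pNt_0/(32t^2)\big)=\exp\big(-C_1t^{-2}\log^2N/128\big).
\]
For large $C_1$, a union bound over these sets and the $O(\log N)$ values of $t$ completes the proof.
\end{IEEEproof}

\section{Conclusion}

For pulses with $S=N/2$, a linear number of AF samples gives uniqueness almost everywhere, but for large $S$ it cannot make the anchored relaxation~\eqref{eq:P} exact almost everywhere for all nearby anchors. The number required is of order $S^2$ for products of delays and Doppler bins. For arbitrary sets it is superlinear and at most $O((S\log S)^{3/2})$. The exact order in that case remains open, since the proof of Theorem~\ref{thm:linear} gives no useful rate of growth. The lower bounds concern~\eqref{eq:P} on open sets of pulses. They leave room for linear sample sizes with random pulses or with other convex programs.

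\end{document}
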